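# Coreset Generation for K-Means from a Few Entries of a Bounded Dataset

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

A coreset lets us cluster a large dataset by working on a small one. Let the rows of $P\in\mathbb R^{n\times D}$ be our points. For a set $C\subset\mathbb R^D$ of at most $k$ centers, write $\mathrm{cost}(P,C)=\sum_{p\in P}\mathrm{dist}(p,C)^2$, and let $OPT$ be the smallest such cost. An *$\varepsilon$-coreset* is a weighted subset $Q$ of the rows whose weighted cost satisfies $\mathrm{cost}(Q,C)\in(1\pm\varepsilon)\,\mathrm{cost}(P,C)$ for every $C$.

Draganov [Dra22] proposed using tree embeddings to build coresets in $\tilde O(nD)$ time, and [DSS24] achieved this. Both regard $nD$ as the limit, since one extreme entry can dominate the cost and could be anywhere. This settles the worst case. It says much less about pixel intensities, ratings or binary features, whose ranges are known in advance. We ask how much of such a dataset has to be read.

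Suppose that column $i$ lies in a known interval of length $M_i$, and define

$$\Delta^2=\sum_{i=1}^D M_i^2,\qquad \kappa=\frac{n\Delta^2}{OPT}.$$

Thus $\kappa$ compares the squared diagonal of the bounding box with the average cost of a point. It does not change if we duplicate all rows or all columns. We assume nothing about the sizes or the separation of the clusters.

Our main result is that **$\tilde O(k\kappa/\varepsilon^2)$ entries suffice to find the row indices and weights of an $\varepsilon$-coreset of size $\tilde O(k/\varepsilon^4)$** whenever $OPT>0$. This bound is independent of $D$, and $n$ enters only through logarithms. Given an upper bound to use in place of $\kappa$, the entries can be chosen before seeing any data (Theorem 1). Otherwise the algorithm adapts to $\kappa$ (Theorem 2). On a $0/1$ matrix, for example, it reads an $\tilde O(k/(\varepsilon^2\,OPT))$ fraction of the input. Copying out the selected rows takes another $\tilde O(kD/\varepsilon^4)$ reads, after which any $k$-means algorithm can be run on them.

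We also prove a lower bound. For $k\ge2$, small $\varepsilon$, $\kappa\ge200$ and large enough $n$ and $D$, any summary that approximates all costs must look at $\Omega(k\kappa/\varepsilon^2)$ different *rows* in the worst case (Theorem 3). Once $\kappa$ exceeds $\varepsilon^{-2}$ by a polylogarithmic factor, the rows of the coreset are a negligible part of this count. Our number of reads is then optimal in $k$, $\kappa$ and $\varepsilon$, up to logarithms. In other words, single entries are as useful as entire points. A weaker lower bound, still linear in $\kappa$, holds input by input (Theorem 4).

The idea is that importance and visibility go together. A point at squared distance $\tau$ from the dense parts of the data should be sampled with probability proportional to $\tau$. In a bounded box, such a point can be recognized from about $\Delta^2/\tau$ of its coordinates. We therefore look at many rows briefly and at a few rows closely. The two factors cancel, so every scale $\tau$ costs the same.

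This alone would give $\tilde O(k\kappa/\varepsilon^4)$ reads, because the coreset has about $k/\varepsilon^4$ points. To reach $\varepsilon^{-2}$, we show that most of these points are needed only to handle distant centers. They can be picked out at a coarser scale, where looking is cheaper.

## 2 Related Work

Coresets of size $\tilde O(k/\varepsilon^4)$ are due to [CSS21], and this size is necessary in the worst case when $k\ge\varepsilon^{-4}$ [HLW24]. Fast constructions [CHHVW23, DSS24, CWWZ25] read the whole input.

Sublinear clustering algorithms usually sample whole rows. They obtain additive guarantees in terms of the diameter [MOP01, CS07], or assume well-behaved clusters [BLHK16, HJL23]. The closest recent work is by Carmel and Krauthgamer [CK26]. They show that a uniform sample preserves the cost of all constant-factor solutions on balanced, separated instances of bounded kurtosis. Sampling whole rows costs $D$ reads per row. By Theorem 3, any such method needs $\Omega(k\kappa D/\varepsilon^2)$ reads in the worst case to achieve our guarantee. We replace this product by the sum $\tilde O(k\kappa/\varepsilon^2+kD/\varepsilon^4)$, including the output. Reading only a few coordinates per point has been studied for linear prediction [CSS11], enclosing balls [CHW12] and nearest neighbors [HNSVW25].

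We borrow several tools:

- Classifying a point by the scale at which its cell stops being heavy comes from streaming coresets [FS05, HSYZ18].
- Trading the number of samples against the effort spent on each is Levin's work investment strategy [Gol17]. A similar tradeoff is used for facility location in [BCIS05].
- Our hash function is that of [DIIM04], applied to sampled columns.
- The chaining argument and the nearly orthogonal hard instance follow the approach of [CLSS22].

The new parts are the construction of the cells from partially read rows, the cell-dependent sampling rates that save the factor $\varepsilon^{-2}$, and the resulting bounds on the number of reads.

## 3 Algorithm Description

Sensitivity sampling computes a rough solution, assigns every point to it, and samples according to the assignment. We cannot afford even to visit every point. Instead, we build an implicit assignment that can be evaluated on any row to any desired precision. We then evaluate it on each row only as precisely as that row's sampling decision requires.

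Sections 3.1–3.3 describe a procedure $\mathrm{Select}(B,\varepsilon)$, where $0<B\le n\Delta^2$ is a guess for $OPT$ and $0<\varepsilon\le 1/2$. Section 3.4 removes the guess, and Section 3.5 proves the lower bounds.

We assume $k\le n$ and treat equal rows as different points. Real arithmetic and draws from standard distributions take unit time. Running times omit $O(D)$ preprocessing of the $M_i$, which is unnecessary when they are all equal.

We write $c$ for a sufficiently large constant. The procedure has an integer parameter $\ell\ge c\ln(2n/\varepsilon)$, and $\tilde O$ hides powers of $\ell$, which we do not optimize. An event has *overwhelming probability* if it fails with probability at most $e^{-\ell}$. We use $(n\ell)^{O(1)}$ such events, so they all hold with probability at least $1-\ell^{-2}/2$. We assume below that they do.

A *$t$-pilot* is a fresh random set that contains each row independently with probability $\min(1,c\ell/t)$. For $t\le n$, it has $\tilde O(n/t)$ rows. Given a set $X$ of rows fixed beforehand, let $\mathrm{est}(X)$ be the number of pilot rows in $X$ divided by this probability. By a Chernoff bound, with overwhelming probability,

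$$\big|\mathrm{est}(X)-|X|\big|\le\tfrac13\max(|X|,t).\tag{1}$$

### 3.1 Locating a point from $\tilde O(\Delta^2/\tau)$ entries

Fix $0<\tau\le\Delta^2$. Draw $s=\lceil c\ell\Delta^2/\tau\rceil$ columns $i_1,\dots,i_s$ independently, choosing column $i$ with probability $M_i^2/\Delta^2$. Define the sketch

$$\psi(p)=\frac{\Delta}{\sqrt s}\left(\frac{p_{i_1}}{M_{i_1}},\dots,\frac{p_{i_s}}{M_{i_s}}\right).$$

For two rows $p,p'$, the quantity $\|\psi(p)-\psi(p')\|^2$ is an average of $s$ independent variables in $[0,\Delta^2]$, each with mean $\|p-p'\|^2$. Hence, with overwhelming probability,

$$\Big|\|\psi(p)-\psi(p')\|^2-\|p-p'\|^2\Big|\le\tfrac13\max(\|p-p'\|^2,\tau).\tag{2}$$

Let $b=100\ell\sqrt\tau$. A *$\tau$-hash* $h$ maps $p$ to the $10\ell$ integers $\lfloor(\langle g_a,\psi(p)\rangle+o_a)/b\rfloor$, where the $g_a$ are independent standard Gaussian vectors and the $o_a$ are independent and uniform in $[0,b]$. Evaluating it takes $\tilde O(\Delta^2/\tau)$ reads and time. Put $\beta=300\ell$.

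**Lemma 1.** If $\|p-p'\|\le\sqrt\tau$, then $h(p)\ne h(p')$ with probability at most $1/10$. If $\|p-p'\|>\beta\sqrt\tau$, then $h(p)\neq h(p')$ with overwhelming probability.

*Proof.* Let $v=\psi(p)-\psi(p')$. In the first case, each of the $10\ell$ integers differs with probability at most $\mathbb E|\langle g_a,v\rangle|/b\le\sqrt\tau/b$, and a union bound applies. In the second case, (2) gives $\|v\|\ge2b$. Given $v$, the integers agree independently, each with probability at most $\Pr[|\langle g_a,v\rangle|\le b]<1/2$. □

We now group the rows at a sequence of scales. Let $f=B/k$ and $J=\lceil\log_4n\rceil$. For $j\ge0$, put

$$t_j=4^j,\qquad \tau_j=f/t_j,\qquad r_j=\beta\sqrt{\tau_j}.$$

A cell at scale $j$ will have at least $t_j$ rows and diameter at most $r_j$. All of our read bounds come from the identity

$$\frac n{t_j}\cdot\frac{\Delta^2}{\tau_j}=\frac{kn\Delta^2}{B}=:K.\tag{3}$$

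Start with $U_0=P$. For $j=0,\dots,J-1$, we partition $U_j$ into a family $\mathcal G_j$ of *cells* and a remainder $R_j$. The union of the cells is $U_{j+1}$. We end with $R_J=U_J$, and set $\mathcal G_j=\emptyset$ for $j\ge J$ and $R_j=\emptyset$ for $j>J$. A row in $R_j$ has *level* $j$, and it lies in exactly one cell at each of the scales $0,\dots,j-1$.

Call scale $j$ *coarse* if $\tau_j>\Delta^2$. Since $f\le n\Delta^2$, this implies $t_j<n$ and so $j<J$. At a coarse scale, all of $P$ forms one cell and we do no work.

At any other scale $j<J$, set $U=U_j$ and perform $c\ell$ rounds of the following steps.

1. Draw a fresh $\tau_j$-hash, which splits $U$ into buckets.
2. Estimate the bucket sizes with a $t_j$-pilot.
3. Among the buckets with estimate at least $2t_j$, take the $k$ with the largest estimates, or all of them if there are fewer. Make them cells and remove them from $U$.

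The final $U$ is $R_j$. We estimate its size with one more $t_j$-pilot, and *give up* if the estimate exceeds $44kt_j$.

None of these sets is stored. We keep only the hash functions and the hash values of the chosen buckets. To *locate a row up to scale $j$*, we evaluate the hash functions of scales at most $j$ in order. This reveals its cells at those scales, and also its level if that is at most $j$. For non-coarse $j$, it takes $\tilde O(\Delta^2/\tau_j)$ reads and time. The pilot rows are processed in the same way.

**Lemma 2.** The construction takes $\tilde O(K)$ reads and time, and gives up only if $B<OPT$. If it does not give up, then for every $j$:

- each $G\in\mathcal G_j$ has $|G|\ge t_j$ and diameter at most $r_j$;
- $|\mathcal G_j|=O(k\ell)$ and $|R_j|\le66kt_j$.

*Proof.* A pilot at scale $j$ has $\tilde O(n/t_j)$ rows, so (3) bounds the work. The listed properties are immediate at coarse scales and for $j\ge J$. At the other scales they follow from (1) and Lemma 1.

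Now suppose $B\ge OPT$, and consider a round with $|U|\ge32kt_j$. Call a row of $U$ *near* if it is within $\sqrt{\tau_j}/2$ of its optimal center. At most $4B/\tau_j=4kt_j\le|U|/8$ rows are not near. In each optimal cluster that has near rows, fix one of them as a representative.

By Lemma 1 and Markov's inequality, with probability at least $4/5$ at most $|U|/2$ near rows are separated from their representatives. In that case at most $k$ buckets together hold $3|U|/8$ rows or more. Those with fewer than $3t_j$ rows hold at most $3kt_j\le|U|/8$ in total. The others hold at least $|U|/4$, and by (1) each has estimate at least $2t_j$. Applying (1) again, the chosen buckets hold at least $\frac34\cdot\frac23\cdot\frac{|U|}4=\frac{|U|}8$ rows.

After $c\ell$ rounds we therefore have $|U|<32kt_j$ with overwhelming probability. Its estimate is then below $44kt_j$. □

### 3.2 Sampling with $\tilde O(K/\varepsilon^2)$ reads

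Let $\eta=2^{-L}$ be the largest power of two that is at most $\varepsilon/\ell^8$, and put $\lambda=\eta^{-2}=4^L$. Notice that $t_{j+L}=\lambda t_j$.

A row of level $j$ will be sampled at rate at least $\lambda/t_j$. This produces only $\tilde O(k/\varepsilon^2)$ points, which is too few in general. The additional points come from giving each cell a rate of its own. Let $A_j$ be the set of rows of level at most $j+L$. For $G\in\mathcal G_j$, put $x_G=\max(t_j,|G\cap A_j|)$, so that $x_G\le|G|$. We compute a rate $a_G$ with

$$\frac{\lambda}{t_j}\cdot\frac{x_G}{|G|}\ \le\ a_G\ \le\ \frac{4\lambda}{t_j}\cdot\frac{x_G}{|G|}.\tag{4}$$

If scale $j+L$ is coarse, then $|G|=n$ and $x_G=t_j$ are known exactly. Otherwise, we take a $t_j$-pilot and locate its rows up to scale $j+L$. By (1), the choice

$$a_G=\frac{2\lambda}{t_j}\cdot\frac{\max(t_j,\mathrm{est}(G\cap A_j))}{\mathrm{est}(G)}$$

satisfies (4).

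For a row $p$ of level $j$, define

$$q_p=\min\Big\{1,\ \max\Big(\frac\lambda{t_j},\ \max_{G\ni p}a_G\Big)\Big\},$$

where $G$ ranges over the cells containing $p$ at all scales. The output $Q$ contains each row $p$ independently with probability $q_p$, and gives it weight $1/q_p$.

**Lemma 3.** The set $Q$ has $\tilde O(k/\varepsilon^4)$ rows. Its indices and weights can be found with $\tilde O(K/\varepsilon^2)$ reads in time $\tilde O(K/\varepsilon^2+k/\varepsilon^4)$. All positions read by Select can be chosen independently of the entries of $P$.

*Proof.* Lemma 2 gives $|A_j|=O(k\lambda t_j)$. Hence

$$\sum_pq_p\le\sum_{j\le J}\frac{\lambda|R_j|}{t_j}+\sum_{j<J}4\lambda\Big(|\mathcal G_j|+\frac{|A_j|}{t_j}\Big)=\tilde O(k\lambda^2),$$

and the size bound follows from a Chernoff bound. By (3), the pilot for the rates at scale $j$ costs $\tilde O\big((n/t_j)\cdot\Delta^2/\tau_{j+L}\big)=\tilde O(\lambda K)$.

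To draw $Q$, give each row an independent uniform label $\theta_p\in[0,1]$ and keep it if $\theta_p\le q_p$. We generate the labels lazily in increasing order, so we pay only for rows that we list.

For each non-coarse $j\le J$, list the rows with $\theta_p\le4\lambda/t_j$ and locate them up to scale $j$. By (3), this costs $\tilde O(\lambda K)$. At a coarse scale the only cell is $G=P$, and we list the rows with $\theta_p\le a_G$ without reading them. All of these belong to $Q$.

Every rate from scale $j$ is at most $4\lambda/t_j$. So for every row $p$, we have found all terms of the maximum defining $q_p$ that are at least $\theta_p$. This tells us whether $p\in Q$ and, if so, the exact value of $q_p$.

Finally, the hash functions, pilots and labels do not depend on the data. Whenever a row is to be located up to scale $j$, we may read all columns used at scales up to $j$. This fixes the positions in advance, within the same bounds. □

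### 3.3 Proving the coreset guarantee

We will split the cost of a point into layers of geometrically growing radius. For $\rho>0$, the layer at radius $\rho$ is

$$\varphi_\rho(x)=\min(x,2\rho)^2-\min(x,\rho)^2.$$

The next lemma bounds the fluctuation of one layer using only the points that are far from the centers. It relies on the terminal embedding theorem [NN19]: for every set $Y\subset\mathbb R^D$ of at most $n$ points and every $\delta\in(0,1)$, there is a map $\pi:\mathbb R^D\to\mathbb R^d$ with $d=O(\delta^{-2}\log 2n)$ such that

$$\|x-y\|\le\|\pi(x)-\pi(y)\|\le(1+\delta)\|x-y\|\qquad\text{for all }y\in Y,\ x\in\mathbb R^D.$$

The map is used only in the analysis.

**Lemma 4.** Fix $Y\subseteq P$, real weights $\omega_p$ and $\rho>0$. Let $\sigma_p$ be independent random signs, and let $W(C)$ be the sum of $\omega_p^2$ over the $p\in Y$ with $\mathrm{dist}(p,C)>\rho/2$. There is a random variable $\Lambda$ with $\mathbb E\Lambda=O(\sqrt k\,\ell^2)$ such that, for all $C$,

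$$\Big|\sum_{p\in Y}\sigma_p\omega_p\varphi_\rho(\mathrm{dist}(p,C))\Big|\le\Lambda\rho^2\sqrt{W(C)}.$$

*Proof.* Let $H=4+\lceil\log_2n\rceil$. For $4\le h\le H$, take the embedding $\pi$ with $\delta=2^{-h}$. Cover the ball of radius $3\rho$ around each point of $\pi(Y)$ by a $\delta\rho$-net. These nets have at most $n(7/\delta)^d$ points in total.

Given $C$, discard the centers farther than $2\rho$ from all of $Y$. Move the image of each remaining center to its nearest net point, obtaining $C'$. Define $v^h_p=\varphi_\rho(\mathrm{dist}(\pi(p),C'))$, where the distance to the empty set is infinite. As $C$ varies, the vector $v^h$ takes at most $\exp(O(k4^h\ell^2))$ values.

After truncation at $2\rho$, the distances $\mathrm{dist}(\pi(p),C')$ and $\mathrm{dist}(p,C)$ differ by at most $3\delta\rho$. Therefore

$$\big|v^h_p-\varphi_\rho(\mathrm{dist}(p,C))\big|\le12\cdot2^{-h}\rho^2,$$

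and both terms vanish when $\mathrm{dist}(p,C)\le\rho/2$.

Set $v^3=0$, and let $u^h$ have entries $\omega_p(v_p^h-v_p^{h-1})$. Then $\|u^h\|=O(2^{-h}\rho^2\sqrt{W(C)})$, and $u^h$ also takes at most $\exp(O(k4^h\ell^2))$ values. Let $\Lambda_h$ be the maximum of $|\langle\sigma,u\rangle|/\|u\|$ over the nonzero values $u$. The sub-Gaussian maximal inequality gives $\mathbb E\Lambda_h=O(2^h\sqrt k\,\ell)$.

The sum in the lemma equals $\sum_h\langle\sigma,u^h\rangle$ plus a remainder. By Cauchy–Schwarz, the remainder is at most $12\cdot2^{-H}\rho^2\sqrt{nW(C)}$ in absolute value. We can therefore take $\Lambda=O(1+\sum_h2^{-h}\Lambda_h)$. □

The cell rates in (4) are chosen so that $W(C)$ can be charged to the cost of $C$.

**Lemma 5.** Fix cells satisfying Lemma 2 and rates satisfying (4). With probability at least $1-\ell^{-2}/2$, every set $C$ of at most $k$ centers satisfies

$$|\mathrm{cost}(Q,C)-\mathrm{cost}(P,C)|\le\varepsilon\,(\mathrm{cost}(P,C)+B).\tag{5}$$

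*Proof.* Let $\omega_p=1/q_p$ if $p\in Q$ and $\omega_p=0$ otherwise. Write $\omega(X)=\sum_{p\in X}\omega_p$, $d_p=\mathrm{dist}(p,C)$ and $Z(C)=\mathrm{cost}(P,C)+B$. The error is $\sum_p(\omega_p-1)d_p^2$. Only the rows in $P^\circ=\{p:q_p<1\}$ contribute to it, and they have level greater than $L$.

Put $I=J+L=O(\ell)$. Since $r_{i+1}=r_i/2$, a row $p\in P^\circ$ of level $j$ satisfies

$$d_p^2=\min(d_p,4r_I)^2+\sum_{i=j-L}^{I}\varphi_{4r_i}(d_p)+F_j(d_p),\qquad F_j(x)=\max\{0,\ x^2-(8r_j/\eta)^2\}.$$

For each of the three parts, we bound the expected supremum over $C$ of its absolute error divided by $Z(C)$.

*The inner part.* Its error is at most $16r_I^2\sum_p|\omega_p-1|$ for every $C$. The expectation of this bound is at most $32nr_I^2\le32\beta^2\eta^2B$. So this part contributes $O(\eta^2\ell^2)$.

*The outer part.* Fix a level $j>L$ and a cell $G\in\mathcal G_{j-1}$. Let $X=G\cap R_j\cap P^\circ$ and $d_G=\min_{p\in G}d_p$. Every $p\in G$ has $d_p\le d_G+2r_j$. If $F_j(d_p)>0$, then $d_G\ge6r_j/\eta$, and so

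$$0\le F_j(d_p)-F_j(d_G)\le4r_jd_G+4r_j^2\le\eta d_G^2.$$

If $F_j(d_p)=0$, the difference is zero. The error on $X$ is thus at most

$$d_G^2\Big(\big|\omega(X)-|X|\big|+\eta\,\big(\omega(X)+|X|\big)\Big)\le2\,\mathrm{cost}(G,C)\left(\frac{\big|\omega(X)-|X|\big|}{|G|}+\eta\right).$$

Each $p\in X$ has $1/q_p\le t_j/\lambda\le4\eta^2|G|$, so $\omega(X)$ has variance at most $4\eta^2|G|^2$. By Bernstein's inequality, the maximum of the last fraction over all cells has expectation $O(\eta\ell)$. Cells at one scale are disjoint, so summing over cells and then over levels gives $O(\eta\ell^2)$.

*The layers.* Fix $1\le i\le I$. The rows that use layer $i$ are exactly those in $Y=A_i\cap P^\circ$. We apply the standard symmetrization inequality and then, conditionally on $\omega$, Lemma 4 with $\rho=4r_i$. This shows that the layer contributes at most

$$O(\ell^2)\cdot\mathbb E\sup_C\frac{\sqrt{k\,r_i^4\,W(C)}}{Z(C)},\qquad\text{where } W(C)=\sum_{p\in Y:\ d_p>2r_i}\omega_p^2.\tag{6}$$

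Let $\Gamma$ be the largest of $\omega(R_0\cup\dots\cup R_i)/(kt_i)$ and the ratios $\omega(G\cap A_i)/x_G$ for $G\in\mathcal G_i$. The first ratio has expectation $O(1)$ by Lemma 2. For the others, every $p\in G\cap A_i$ has $\omega_p\le t_{i+L}/\lambda=t_i\le x_G$. Each ratio is therefore a sum of independent variables in $[0,1]$ with total mean at most $1$, and its exponential has expectation at most $e^{2}$. It follows that $\mathbb E\Gamma=O(\ell)$.

Rows of $Y$ with level at most $i$ have $\omega_p\le t_i/\lambda$. Together they add at most $\Gamma kt_i^2/\lambda$ to $W(C)$.

Every other row of $Y$ lies in a cell $G\in\mathcal G_i$ and has $\omega_p\le1/a_G$. By (4), such a cell adds at most $\Gamma x_G/a_G\le\Gamma t_i|G|/\lambda$. Moreover, it adds nothing unless one of its rows has $d_p>2r_i$. In that case all of its rows have $d_p>r_i$, so $|G|\le\mathrm{cost}(G,C)/r_i^2$. Altogether,

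$$W(C)\le\frac{\Gamma t_i}{\lambda}\Big(kt_i+\frac{\mathrm{cost}(P,C)}{r_i^2}\Big).$$

Since $kt_ir_i^2=\beta^2B$, we obtain

$$k\,r_i^4\,W(C)\le\Gamma\eta^2\beta^2B\,\big(\beta^2B+\mathrm{cost}(P,C)\big)\le\Gamma\eta^2\beta^4Z(C)^2.$$

Thus (6) is $O(\eta\ell^{4.5})$, and all layers together contribute $O(\eta\ell^{5.5})$.

The three parts sum to $O(\eta\ell^{5.5})=O(\varepsilon\ell^{-2.5})$. Markov's inequality finishes the proof. □

### 3.4 Coreset generation from $\tilde O(k\kappa/\varepsilon^2)$ entries

We have shown that, with probability at least $1-\ell^{-2}$, Select obeys the bounds of Lemma 3 and either correctly reports $B<OPT$ or returns a set satisfying (5). It remains to choose $B$.

We try $B_i=n\Delta^2/2^i$ for $i=0,1,\dots$, using $\ell_i=\lceil c\ln(6n/\varepsilon)\rceil+i$ in the $i$-th attempt. The failure probabilities then sum to $O(\sum_i\ell_i^{-2})\le0.01$. Attempt $0$ does not give up, because $OPT\le n\Delta^2$. In the next two theorems, $\tilde O$ hides powers of $\log(n\kappa_0/\varepsilon)$ and $\log(n\kappa/\varepsilon)$, respectively.

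**Theorem 1.** Let $P$ lie in a known box with diagonal $\Delta$, and let $\kappa_0\ge1$ and $0<\varepsilon\le1/2$ be given. There is an algorithm that, with probability at least $0.99$, reads $\tilde O(k\kappa_0/\varepsilon^2)$ entries, runs in time $\tilde O(k\kappa_0/\varepsilon^2+k/\varepsilon^4)$, and returns the indices and weights of a set $Q$ of $\tilde O(k/\varepsilon^4)$ rows with

$$|\mathrm{cost}(Q,C)-\mathrm{cost}(P,C)|\le\varepsilon\max\{\mathrm{cost}(P,C),\ n\Delta^2/\kappa_0\}$$

for every set $C$ of at most $k$ centers. In particular, $Q$ is an $\varepsilon$-coreset if $\kappa\le\kappa_0$. The positions read do not depend on the entries of $P$.

*Proof.* Run $\mathrm{Select}(B_i,\varepsilon/3)$ for all $i\le\lceil\log_2\kappa_0\rceil$. If no attempt gives up, return the last output, for which $B_i\le n\Delta^2/\kappa_0$. Otherwise, let $i$ be the first attempt that gives up, and return the output of attempt $i-1$, for which $B_{i-1}<2\,OPT$. In both cases (5) gives the error bound. The other claims follow from Lemmas 2 and 3. □

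Without $\kappa_0$ we need a stopping rule. Waiting for Select to give up is not enough: it uses more than $k$ cells, so it may succeed with $B$ far below $OPT$. Instead, we estimate $OPT$ from a small, rough coreset.

**Theorem 2.** Let $P$ lie in a known box, with $OPT>0$, and let $0<\varepsilon\le1/2$. There is an algorithm that is not given $\kappa$ and, with probability at least $0.99$, returns the indices and weights of an $\varepsilon$-coreset of size $\tilde O(k/\varepsilon^4)$ after $\tilde O(k\kappa/\varepsilon^2)$ reads and $\tilde O(k\kappa/\varepsilon^2+k/\varepsilon^4+k^2)$ time.

*Proof.* In attempt $i$, write $B=B_i$ and $\ell=\ell_i$. Compute $Q_i=\mathrm{Select}(B,\varepsilon/3)$ and $Q'=\mathrm{Select}(B,1/4)$. If either call gives up, return $Q_{i-1}$, which is an $\varepsilon$-coreset as before.

Otherwise $Q'$ has $\tilde O(k)$ rows, and (5) gives $OPT(Q')+B=\Theta(OPT+B)$. Sending a single center to infinity in (5) shows that the total weight of $Q'$ is at most $2n$.

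Apply the sketch $\psi$ with $\tau=B/n$ to $Q'$, which takes $\tilde O(K)$ reads. Follow it by a Johnson–Lindenstrauss projection to $O(\ell)$ dimensions with constant distortion. The cost of a weighted cluster $X$ about its mean is

$$\frac1{2\omega(X)}\sum_{p,p'\in X}\omega_p\omega_{p'}\|p-p'\|^2.$$

By (2), the two maps change the cost of every partition by at most a constant factor and an additive $O(n\tau)=O(B)$.

Weighted $k$-means++ has expected cost $O(\log 2k)$ times the optimum [AV07]. Let $V$ be the best cost in $c\ell$ runs on the projected points, computed in $\tilde O(k^2)$ time. For an absolute constant $c_1$, with overwhelming probability,

$$(OPT+B)/c_1\le V+B\le c_1\ell\,(OPT+B).$$

We stop and return $Q_i$ if $V+B\ge2c_1\ell B$. This implies $OPT\ge B$, so $Q_i$ is an $\varepsilon$-coreset. Conversely, we stop at the latest when $OPT\ge2c_1^2\ell B$. Every attempt therefore has $2^i=\tilde O(\kappa)$, and so $K=\tilde O(k\kappa)$. □

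### 3.5 Lower bounds

A *summary* is any data structure that, with no further access to $P$, estimates $\mathrm{cost}(P,C)$ within a factor $1\pm\varepsilon$ for all $C$. An algorithm *touches* a row if it reads at least one of its entries. A list of coreset indices and weights becomes a summary once we touch the listed rows. Throughout this section the box is $[-1,1]^D$, so $\Delta^2=4D$.

**Theorem 3.** Let $k\ge2$, $\varepsilon\le1/64$, $\kappa_0\ge200$, $D\ge c\,\varepsilon^{-2}\log(k/\varepsilon)$ and $n\ge k\kappa_0/\varepsilon^2$. Suppose that on every input with $\kappa\le\kappa_0$, with probability at least $2/3$, an algorithm touches at most $q$ rows and outputs a summary. Then $q=\Omega(k\kappa_0/\varepsilon^2)$.

*Proof.* We may stop the algorithm before it touches more than $q$ rows. Let $s$ be the largest odd integer below $1/(2048\varepsilon^2)$, and put $\delta=1/\sqrt{2s}>32\varepsilon$. Let $N=2ks=\Theta(k/\varepsilon^2)$ and $m=\lfloor D/2\rfloor$.

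Draw $z_1,\dots,z_N$ independently and uniformly from $\{\pm1\}^m$. A row of *type* $a$ equals $y_a=(\mathbf 1,z_a)$, where $\mathbf 1$ has length $m$. We pad with a zero if $D$ is odd. The input $P$ has $\lceil100n/(\kappa_0N)\rceil$ rows of each type. Their total number $T$ lies between $100n/\kappa_0$ and $101n/\kappa_0$. All other rows are zero, and the order of the rows is uniformly random.

By Hoeffding's inequality, with probability at least $0.99$ all types are at pairwise distance at least $\sqrt m$. A center is then closer than $\sqrt m/2$ to at most one type. Since $N\ge2k$, this gives $OPT\ge Tm/8$, and so $\kappa\le96n/T\le\kappa_0$.

Suppose that $q\le N\kappa_0/2020$. We reveal every touched row in full, along with its type. The touched rows form a uniform sample without replacement, so in expectation at most $qT/n\le N/20$ of them are nonzero. With probability at least $0.9$, at least $ks$ types remain unseen.

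In that event, split the first $(k-1)s$ unseen types into $k-1$ groups of size $s$. Conditioned on the run, their vectors $z_a$ are still independent and uniform. Redraw these vectors to obtain $P'$, and let $P'=P$ outside this event. With the same random choices, the algorithm gives the same output on $P$ and $P'$. Moreover, $P'$ has the same joint distribution with those choices as $P$.

For each group $S$, let $u_S\in\{\pm1\}^m$ be the coordinatewise majority of its original vectors. Let $C$ consist of the origin and the $k-1$ points $c_S=(\mathbf 1,u_S/2)$. Then

$$\|y_a-c_S\|^2=\tfrac54m-\langle z_a,u_S\rangle.$$

For $a\in S$, each coordinate contributes $\binom{s-1}{(s-1)/2}2^{-(s-1)}\ge\delta$ to the expectation of $\langle z_a,u_S\rangle$. For all other vectors, including the redrawn ones, the expectation is zero. By Hoeffding's inequality, with probability at least $0.99$ all these inner products are within $\delta m/16$ of their expectations. The groups contain at least a quarter of the types, so

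$$\mathrm{cost}(P,C)\le Tm\Big(\frac54+\frac\delta{16}-\frac\delta4\Big),\qquad \mathrm{cost}(P',C)\ge Tm\Big(\frac54-\frac\delta{16}\Big).$$

The two costs differ by at least $Tm\delta/8>4\varepsilon Tm$. Both are at most $2Tm$, because the origin is a center. No single estimate is within $1\pm\varepsilon$ of both.

However, the probability that one of the above events fails, or that the algorithm errs on $P$ or $P'$, is at most $0.02+0.1+0.01+2/3<1$. This is a contradiction. □

Theorem 3 uses specially built inputs. The dependence on $\kappa$, however, is present even on inputs that hide nothing, because the algorithm still has to check.

**Theorem 4.** Let $D>8\ln k$ and $\varepsilon\le1/4$. Consider an algorithm that outputs a summary with probability at least $2/3$ on every input in the box. Let $P$ be any input with $1000\le\kappa<\infty$. If the algorithm touches at most $q$ rows of $P$ with probability at least $0.9$, then $q=\Omega(\min\{n,\kappa/\varepsilon\})$.

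*Proof.* Let $C^*$ be optimal for $P$. A random corner $y$ of the box differs from a fixed center by at least $1$ in each coordinate, independently and with probability at least $1/2$. By Hoeffding's inequality, its squared distance to that center is below $D/4$ with probability at most $e^{-D/8}<1/k$. So some corner has $\mathrm{dist}(y,C^*)^2\ge D/4$.

Obtain $P'$ by replacing $s=\lceil96\varepsilon n/\kappa\rceil$ uniformly random rows by $y$. The removed rows have expected cost $4sD/\kappa$, so their cost exceeds $sD/8$ with probability at most $0.032$. Otherwise,

$$\mathrm{cost}(P',C^*)\ge OPT+sD/8\ge(1+3\varepsilon)\,OPT,$$

and no estimate is correct for both inputs.

Hence the runs on $P$ and $P'$, with the same random choices, differ with probability at least $1/3-0.032>0.3$. They can differ only if the run on $P$ touches a replaced row, which has probability at most $0.1+qs/n$. Thus $q\ge n/(5s)$. □

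## 4 Questions

- Theorem 3 counts the rows of the coreset as touched. When $\kappa<\varepsilon^{-2}$, these rows alone can exceed the lower bound. Can their indices then be found with far fewer than $k\kappa/\varepsilon^2$ reads?
- For $\kappa\le\varepsilon n$, Theorems 2 and 4 differ by a factor $\tilde O(k/\varepsilon)$. Is there a finer parameter than $\kappa$ that gives the number of reads on each individual input?
- The cancellation in (3) relies on the cost being a squared distance. What is the right number of reads for $k$-median?

## References

[AV07] D. Arthur, S. Vassilvitskii. k-means++: The advantages of careful seeding. SODA 2007.

[BCIS05] M. Bădoiu, A. Czumaj, P. Indyk, C. Sohler. Facility location in sublinear time. ICALP 2005.

[BLHK16] O. Bachem, M. Lucic, S. H. Hassani, A. Krause. Approximate k-means++ in sublinear time. AAAI 2016.

[CHHVW23] M. Charikar, M. Henzinger, L. Hu, M. Vötsch, E. Waingarten. Simple, scalable and effective clustering via one-dimensional projections. NeurIPS 2023.

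[CHW12] K. Clarkson, E. Hazan, D. Woodruff. Sublinear optimization for machine learning. J. ACM, 2012.

[CK26] A. Carmel, R. Krauthgamer. Coresets for k-means: When does uniform sampling suffice? arXiv:2610.31491.

[CLSS22] V. Cohen-Addad, K. G. Larsen, D. Saulpic, C. Schwiegelshohn. Towards optimal lower bounds for k-median and k-means coresets. STOC 2022.

[CS07] A. Czumaj, C. Sohler. Sublinear-time approximation algorithms for clustering via random sampling. Random Structures & Algorithms, 2007.

[CSS11] N. Cesa-Bianchi, S. Shalev-Shwartz, O. Shamir. Efficient learning with partially observed attributes. JMLR, 2011.

[CSS21] V. Cohen-Addad, D. Saulpic, C. Schwiegelshohn. A new coreset framework for clustering. STOC 2021.

[CWWZ25] V. Cohen-Addad, L. Wang, D. Woodruff, S. Zhou. Fast, space-optimal streaming algorithms for clustering and subspace embeddings. arXiv:2504.16229.

[DIIM04] M. Datar, N. Immorlica, P. Indyk, V. Mirrokni. Locality-sensitive hashing scheme based on p-stable distributions. SoCG 2004.

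[Dra22] A. Draganov. Fast coreset generation for k-means. Manuscript, 2022.

[DSS24] A. Draganov, D. Saulpic, C. Schwiegelshohn. Settling time vs. accuracy tradeoffs for clustering big data. arXiv:2404.01936.

[FS05] G. Frahling, C. Sohler. Coresets in dynamic geometric data streams. STOC 2005.

[Gol17] O. Goldreich. *Introduction to Property Testing.* Cambridge University Press, 2017.

[HJL23] L. Huang, S. H.-C. Jiang, J. Lou. The power of uniform sampling for k-median. ICML 2023.

[HLW24] L. Huang, J. Li, X. Wu. On optimal coreset construction for Euclidean (k,z)-clustering. STOC 2024.

[HNSVW25] M. Herold, D. Nanongkai, J. Spoerhase, N. Varma, Z. Wu. Sublinear data structures for nearest neighbor in ultra high dimensions. arXiv:2503.03079.

[HSYZ18] W. Hu, Z. Song, L. F. Yang, P. Zhong. Nearly optimal dynamic k-means clustering for high-dimensional data. arXiv:1802.00459.

[MOP01] N. Mishra, D. Oblinger, L. Pitt. Sublinear time approximate clustering. SODA 2001.

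[NN19] S. Narayanan, J. Nelson. Optimal terminal dimensionality reduction in Euclidean space. STOC 2019.
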